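# On the Classification of Separable Measures of Dependence

Claude

*Autonomous unpublished manuscript*

We determine all copula-based measures of the dependence of $Y$ on $X$ that are invariant under bijections of $X$, lower semicontinuous and separable. Separability is a qualitative condition, imposed only on copulas with bounded density: whether a change on one side of a threshold increases dependence must not depend on the other side. We prove that every such measure is an increasing function of one integral, whose integrand is convex in the conditional distribution function and the conditional density. Within this class, the symmetric measures are exactly the rescaled Csiszár informations, and only the density-free part of the integrand can single out complete dependence. The non-constant members that are continuous in the $D_1$ metric correspond, up to rescaling, one-to-one to the probability measures on the open unit square. For these, characterizing independence implies characterizing complete dependence.

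## 1. Introduction

Since Rényi (1959), axioms for dependence measures have served mostly as a checklist: a formula is proposed, and the axioms are then verified. Li (2015) gave such a list for nonsymmetric measures and showed that two kinds of formulas satisfy the Data Processing Inequality (DPI). For a copula $C$ with density $c$, and convex functions $\varphi$ and $f$, they are

$$\int_0^1\!\!\int_0^1 \varphi(\partial_1C(u,v)-v)\,du\,dv \qquad\text{and}\qquad \int_0^1\!\!\int_0^1 f(c(u,v))\,du\,dv. \tag{1}$$

The first kind includes the measures of Trutschnig (2011) and of Dette, Siburg and Stoimenov (2013), the latter being the limit of Chatterjee's (2021) coefficient. These two are maximal only when $Y$ is a function of $X$. The second kind includes mutual information. It is symmetric, and it is maximal far more often.

Li concluded that the first derivative of the copula is the natural ingredient of a nonsymmetric measure. Examples alone cannot establish such a conclusion. They do not explain why a measure should be an integral, why the integrand should involve these derivatives and no others, or whether further kinds exist.

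The present paper answers these questions for measures that are lower semicontinuous and separable, in the sense of Section 2. Neither condition mentions a sum, a derivative or convexity. Together with invariance under bijections of $X$, they force the measure to be an increasing function of

$$\int\!\!\int_0^1 \varphi_v\big(\partial_1C(u,v),\,c(u,v)\big)\,du\;m(dv),$$

completed by an explicit term for singular mass. Here $m$ is a measure on the thresholds $v$, and each $\varphi_v$ is convex. The two kinds in (1) are the two ends of this class: symmetry removes $\partial_1C$ from the integrand, and $D_1$ continuity removes $c$.

Section 2 states the axioms and reviews earlier work. Section 3 collects basic properties of copulas and of the integrals above. Section 4 proves the classification. Section 5 applies it to symmetry, complete dependence and continuity. Section 6 gives examples, and Section 7 concludes.

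## 2. Axioms of dependence measure

All random variables are real and continuously distributed. Let $\mathbb C$ be the set of bivariate copulas with the uniform topology, and let $\mathbb C_b$ consist of the absolutely continuous copulas with bounded density. As usual, $\Pi(u,v)=uv$, $M(u,v)=\min(u,v)$ and $W(u,v)=\max(u+v-1,0)$. The $*$ product is

$$(A*C)(u,v)=\int_0^1\partial_2A(u,t)\,\partial_1C(t,v)\,dt.$$

A measure of the dependence of $Y$ on $X$ is a function $R:\mathbb C\to\mathbb R$, evaluated at the copula of $(X,Y)$. It satisfies the DPI if

$$R(A*C)\le R(C)\qquad\text{for all }A,C\in\mathbb C. \tag{2}$$

In that case $R(\Pi)\le R(C)\le R(M)$.

Rényi asked for symmetry and for invariance under bijections of both variables. Li (2015) dropped symmetry, kept invariance in $X$ only, and required the following, apart from normalization.

**(D)** $R(C)=R(\Pi)$ if and only if $X$ and $Y$ are independent.

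**(E)** $R(C)=R(M)$ if and only if $Y$ is almost surely a function of $X$.

We assume neither of these. To state our conditions, let $\Gamma$ be a horizontal or vertical line through the interior of the unit square. If the copulas $A$ and $C$ agree on $\Gamma$, write $A|C$ for the function equal to $A$ below, or to the left of, $\Gamma$ and equal to $C$ on the other side. It is a copula, and it lies in $\mathbb C_b$ if $A$ and $C$ do.

**(I)** *Invariance.* $R(S*C)=R(C)$ for every copula $C$ and every shuffle $S$ of $M$.

**(L)** *Lower semicontinuity.* If $C_n\to C$, then $R(C)\le\liminf R(C_n)$.

**(S)** *Separability.* If $A,B,C,D\in\mathbb C_b$ agree on such a line $\Gamma$, then

$$R(A|C)\ge R(B|C)\iff R(A|D)\ge R(B|D). \tag{3}$$

Condition (I) is the special case of Li's invariance axiom in which the bijection rearranges finitely many intervals. Condition (L) cannot be strengthened to continuity unless $R$ is constant, because the shuffles are dense in $\mathbb C$ (Mikusiński, Sherwood and Taylor, 1992; see also Bücher and Dette, 2024).

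Condition (S) is a version of the sure-thing principle of Savage (1954). Split a population at a threshold of $X$ or of $Y$, and rematch the values of $X$ and $Y$ within one part. Whether this raises the overall dependence should not depend on how the other part is matched.

Any finite integral of a function of $u,v,C,\partial_1C,\partial_2C,c$ satisfies (S), and so does any strictly increasing function of such an integral. This covers Spearman's rho, Kendall's tau, the $L^1$ and $L^2$ distances of Schweizer and Wolff (1981), and both kinds in (1). It does not cover maximal correlation; see Section 6.

Recent work has supplied many more measures satisfying (2), among them those of Ansari, Langthaler, Fuchs and Trutschnig (2023), Strothmann, Dette and Siburg (2024), and Azadkia and Roudaki (2025). The second kind in (1) is studied by Butucea, Delmas, Dutfoy and Schoonaert (2026). These papers go from a formula to its properties.

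The closest converse results that we know concern unordered categories. Divergences that satisfy the DPI, and are assumed to be sums over at least three cells, are Csiszár divergences; see Jiao et al. (2014). Frankel and Volij (2011) characterize segregation indices of finite tables by ordinal axioms that include separability. Mensch (2018) applies expected utility theory to experiments, as we do in Proposition 4.2.

Our later steps are in the spirit of the representation theorems for local functionals of Buttazzo and Dal Maso (1985). There the localization of the functional is given, whereas here it has to be constructed. The construction is related to the convex decomposition problem of Griewank and Toint (1984).

## 3. Basic properties of copulas and integral functionals

Let $I=[0,1]$ and $(U,V)\sim C$. The *row* of $C$ at $u$ is the distribution function $F_u(v)=P(V\le v\mid U=u)$, a version of $\partial_1C(u,v)$. Let $\Lambda_C$ be the law of the random row $F_U$. Write $c$ for the density of the absolutely continuous part of $C$, and call $C$ *singular* if $c=0$.

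We use two facts from Darsow, Nguyen and Olsen (1992). The $*$ product is continuous in each factor separately. Also, if $U',U,V$ is a Markov chain of uniform variables and $A$ is the copula of $(U',U)$, then $A*C$ is the copula of $(U',V)$. Its rows are $E[F_U\mid U']$.

The gluing $B\oplus_tC$ (Siburg and Stoimenov, 2008) has the rows of $B$ compressed into $[0,t]$ and those of $C$ compressed into $[t,1]$. It is continuous in $t$, and

$$\Lambda_{B\oplus_tC}=t\Lambda_B+(1-t)\Lambda_C. \tag{4}$$

Let $\mathbb F$ be the set of distribution functions on $I$ whose density is bounded and bounded away from zero. Let $\iota(v)=v$. A copula is *simple* if its rows are $F_1,\dots,F_k\in\mathbb F$ on consecutive intervals of lengths $w_1,\dots,w_k$. The only constraint on these rows is $\sum w_iF_i=\iota$.

Let $\Pi_n$ have density $2^n$ on the diagonal dyadic squares of side $2^{-n}$, and put

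$$A_n=(1-2^{-n})\Pi_n+2^{-n}\Pi .$$

The product $\Pi_n*C$ averages the rows of $C$ over dyadic intervals. Hence $A_n*C$ is simple, and $A_n*C\to C$.

PROPOSITION 3.1. Let $R:\mathbb C\to(-\infty,\infty]$ satisfy (I) and (L). Then $R$ satisfies the DPI, $R(C)$ depends only on $\Lambda_C$, and $R(A_n*C)\to R(C)$.

PROOF: Choose shuffles $S_n\to A$. Then $R(A*C)\le\liminf R(S_n*C)=R(C)$.

If $\Lambda_B=\Lambda_C$, couple uniform variables $U',U$ so that the row of $B$ at $U'$ equals the row of $C$ at $U$. Their copula $A$ satisfies $A*C=B$. So $R(B)\le R(C)$, and equality follows by symmetry. The last claim follows from the DPI and (L). □

DEFINITION 3.2. An *integrand* is a pair $(m,\varphi)$, where $m$ is a finite Borel measure on $(0,1)$ and $\varphi_v(p,s)\in[0,\infty]$ is a Borel function of $(v,p,s)\in(0,1)\times I\times[0,\infty)$, such that:

(i) each $\varphi_v$ is convex, lower semicontinuous and finite on $(0,1)\times(0,\infty)$, and $\varphi_v(v,1)=0$;

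(ii) there is a Lebesgue null Borel set $N$, carrying the singular part of $m$, such that $\varphi_v(p,s)$ does not depend on $s$ for $v\in N$.

Put $\varphi_v^\infty=\lim_{s\to\infty}\varphi_v(v,s)/s$. With the convention $0\cdot\infty=0$, the functional of the integrand is $\tau(C)=\int\tau_v(C)\,m(dv)$, where

$$\tau_v(C)=\int_0^1\varphi_v\big(\partial_1C(u,v),c(u,v)\big)\,du+\varphi_v^\infty\Big(1-\int_0^1c(u,v)\,du\Big). \tag{5}$$

The integrand is *admissible* if $\tau$ is finite on $\mathbb C_b$.

By (ii), $\tau$ does not depend on the version of $c$. The last term of (5) contributes nothing for absolutely continuous copulas. Directly from (5),

$$\tau(B\oplus_tC)=t\,\tau(B)+(1-t)\,\tau(C). \tag{6}$$

The recession slope of a closed convex function does not depend on the base point (Rockafellar, 1970, Theorem 8.5). Therefore

$$\varphi_v(p,s+s')\le\varphi_v(p,s)+s'\varphi_v^\infty\qquad(s'\ge0). \tag{7}$$

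PROPOSITION 3.3. The functional of any integrand satisfies (I) and (L).

PROOF: A shuffle only rearranges the variable $u$ in (5), so (I) holds. For (L), we first show that

$$\tau(C)=\sup_n\tau(A_n*C). \tag{8}$$

For almost every $v$, the law of $U$ given $V=v$ is $c(u,v)\,du+\sigma_v(du)$, with $\sigma_v$ singular. On a dyadic interval $J$ of length $2^{-n}$, the row of $\Pi_n*C$ has, at $v$, the value and density

$$2^n\int_J\partial_1C(u,v)\,du,\qquad 2^n\int_Jc(u,v)\,du+2^n\sigma_v(J).$$

Inequality (7) and Jensen's inequality give $\tau_v(\Pi_n*C)\le\tau_v(C)$. Mixing with $\Pi$ cannot increase the value, since $\varphi_v(v,1)=0$. So $\tau_v(A_n*C)\le\tau_v(C)$.

By martingale convergence, the value and density of the rows of $A_n*C$ tend to $(\partial_1C,c)$ for almost every $u$. Their means over $u$ are $v$ and $1$. Let $a_0+a_1p+a_2s$ be an affine minorant of $\varphi_v$. Fatou's lemma, applied to the difference, gives

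$$\liminf_n\tau_v(A_n*C)\ge\int_0^1\varphi_v(\partial_1C,c)\,du+a_2\Big(1-\int_0^1c\,du\Big).$$

Supporting planes at $(v,s)$ have $a_2\to\varphi_v^\infty$ as $s\to\infty$. Thus $\tau_v(A_n*C)\to\tau_v(C)$. For $v\in N$ the density plays no role, and the same argument applies to every such $v$. Fatou's lemma in $v$ now gives (8).

It remains to show that each term of (8) is lower semicontinuous. If $C_j\to C$, the finitely many rows of $A_n*C_j$ converge uniformly. Their densities are bounded by $2^n$, so they converge weakly in $L^2$. The map $F'\mapsto\int\varphi_v(F(v),F'(v))\,m(dv)$ is convex, and it is lower semicontinuous in the $L^2$ norm by Fatou's lemma. By Mazur's theorem it is weakly lower semicontinuous. □

## 4. The class of separable measures

THEOREM 4.1. A function $R:\mathbb C\to\mathbb R$ satisfies (I), (L) and (S) if and only if

$$R=g\circ\tau, \tag{9}$$

where $\tau$ is the functional of an admissible integrand and $g:[0,\tau(M)]\to\mathbb R$ is strictly increasing and left-continuous. The value $\tau(M)=\infty$ is allowed.

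PROOF OF SUFFICIENCY: Conditions (I) and (L) follow from Proposition 3.3 and the properties of $g$. On $\mathbb C_b$, split the integral along $\Gamma$. This writes $\tau(A|C)$ as the sum of a finite term depending only on $A$ and a finite term depending only on $C$, which gives (3). □

For the rest of this section, $R$ satisfies (I), (L) and (S). Vertical lines will show that $R$ is a rescaled average over rows. Horizontal lines will then show that the contribution of a row is an integral along that row.

We use the theorem of Herstein and Milnor (1953). A complete preorder $\succeq$ on a convex set is represented by a real affine function if two conditions hold for all $x,y,z$:

- $x\sim y$ implies $\frac12x+\frac12z\sim\frac12y+\frac12z$;
- the sets $\{t\in I:tx+(1-t)y\succeq z\}$ and $\{t\in I:tx+(1-t)y\preceq z\}$ are closed.

PROPOSITION 4.2. On $\mathbb C_b$ we have $R=g\circ r$, where $r:\mathbb C_b\to[0,\infty)$, $r(\Pi)=0$, and $g$ is strictly increasing and left-continuous on the interval $r(\mathbb C_b)$. Moreover:

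(i) $r(C)$ is an affine function of $\Lambda_C$;

(ii) $r$ satisfies the DPI and is lower semicontinuous and convex on $\mathbb C_b$;

(iii) for each $b<\infty$, $r$ is bounded on the copulas with density at most $b$;

(iv) if densities $c_n$ converge uniformly to $c$ and $\inf c>0$, then $r(C_n)\to r(C)$.

PROOF: By Proposition 3.1 and (4), we may regard $R$ as a function on the convex set $\{\Lambda_C:C\in\mathbb C_b\}$. All copulas $B\oplus_{1/2}C$ agree on the line $u=\frac12$. By (S), the sign of

$$R(\tfrac12x+\tfrac12z)-R(\tfrac12y+\tfrac12z)$$

does not depend on $z$. Taking $z=x$ and $z=y$ and adding, we see that it is the sign of $R(x)-R(y)$. This gives the first Herstein–Milnor condition.

Put $x_t=tx+(1-t)y$. The set $\{t:R(x_t)\le R(z)\}$ is closed by (L). For the other set, mix both sides with $x_{1-t}$:

$$R(x_t)\ge R(z)\iff R(x_{1/2})\ge R(\tfrac12z+\tfrac12x_{1-t}).$$

The condition on the right is closed in $t$, again by (L).

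So an affine function $r$ represents the order of $R$. We normalize it by $r(\Pi)=0$ and define $g$ by $R=g\circ r$. The DPI passes to $r$, so $r\ge0$. Lower semicontinuity also passes to $r$, because its range is an interval and $\{r\le x\}=\{R\le g(x)\}$ for $x$ in that range. The increasing function $t\mapsto g(t\,r(C))=R(C\oplus_t\Pi)$ is lower semicontinuous, so $g$ is left-continuous.

The copula $tB+(1-t)C$ arises from $B\oplus_tC$ by forgetting which of the two blocks contains $U$. Convexity therefore follows from the DPI and (i).

For (iii), suppose that $C_n$ has density at most $b$ and $r(C_n)\ge4^n$. Glue all the $C_n$ with weights $2^{-n}$. The resulting $C\in\mathbb C_b$ satisfies $r(C)\ge2^{-n}r(C_n)\ge2^n$ for all $n$, which is impossible.

For (iv), put $\varepsilon_n=\|c_n-c\|_\infty/\inf c$. Then $C_n=(1-\varepsilon_n)C+\varepsilon_nB_n$, where $B_n$ is a copula with density at most $2\|c\|_\infty$. Convexity and (iii) give $\limsup r(C_n)\le r(C)$. Lower semicontinuity gives the other inequality. □

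For a closed interval $J\subseteq I$, let $\mathbb F_J$ be the set of restrictions to $J$ of members of $\mathbb F$. If $F(t)=H(t)$, let $F|_tH$ equal $F$ up to $t$ and $H$ after $t$. Call $\Psi:\mathbb F_J\to\mathbb R$ *local* if

$$\Psi(F|_tH)+\Psi(H|_tF)=\Psi(F)+\Psi(H) \tag{10}$$

whenever $t$ is interior to $J$ and $F(t)=H(t)$.

PROPOSITION 4.3. There is a convex local function $\Phi:\mathbb F\to\mathbb R$ such that $r(C)=\sum w_i\Phi(F_i)$ for every simple copula $C$.

PROOF: The laws $\sum w_i\delta_{F_i}$ of simple copulas form a convex set of measures of total mass one, and $r$ is affine on it. So $r$ extends linearly to its span, and then to all finitely supported signed measures on $\mathbb F$. Let $\Phi(F)$ be the value at $\delta_F$.

Given $F,H\in\mathbb F$ and sufficiently small weights, one further row in $\mathbb F$ completes them to a simple copula. By the DPI, replacing $F$ and $H$ by their weighted mean does not increase $r$. So $\Phi$ is convex.

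Suppose $F(t)=H(t)$. Let $B$ be a simple copula whose first two rows are $F,H$, with equal weights. Let $B'$ be $B$ with these two rows interchanged. Then $B$ and $B'$ agree on the line $v=t$. By (I), we may put

$$a=R(B)=R(B'),\qquad a'=R(B|B')=R(B'|B).$$

By (S), $R(B|B)\ge R(B'|B)$ if and only if $R(B|B')\ge R(B'|B')$. That is, $a\ge a'$ if and only if $a'\ge a$. Hence $a=a'$. The first two rows of $B|B'$ are $F|_tH$ and $H|_tF$, so (10) follows. □

Locality lets us split $\Phi$ at any point. The next proposition shows that both pieces can be kept convex.

PROPOSITION 4.4. Let $\Psi$ be convex and local on $\mathbb F_{[a,b]}$, and let $a<t<b$. Then $\Psi=\Psi_-+\Psi_+$, where $\Psi_-$ and $\Psi_+$ are convex local functions of the restrictions to $[a,t]$ and $[t,b]$, respectively.

PROOF: For $0<p<1$, let $E_p$ be the piecewise linear function through $(0,0)$, $(t,p)$ and $(1,1)$. It is affine in $p$. By (10), $\Psi=\Psi_1+\Psi_2$, where

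$$\Psi_1(F)=\Psi(F|_tE_{F(t)}),\qquad \Psi_2(F)=\Psi(E_{F(t)}|_tF)-\Psi(E_{F(t)}).$$

These depend only on the left and the right restriction, respectively. The function $\Psi_1$ is convex. The function $\Psi_2$ is a difference of convex functions, and it is convex when $F(t)$ is held fixed.

A *left line* $x$ is an affine map $p\mapsto F_p$ from an open interval $O_x\subseteq(0,1)$ into $\mathbb F_{[a,t]}$, with $F_p(t)=p$. Right lines $y$ are defined in the same way. The second derivative of $\Psi_1$ along $x$ is a positive Radon measure $\alpha_x$ on $O_x$. That of $\Psi_2$ along $y$ is a signed Radon measure $\beta_y$ on $O_y$.

On $O_x\cap O_y$ the two lines join to an affine path in $\mathbb F_{[a,b]}$. Convexity of $\Psi$ gives $\alpha_x+\beta_y\ge0$ there. Since $\alpha_x\ge0$, the negative part $\beta_y^-$ is at most $\alpha_x$ there.

Extend each $\beta_y^-$ by zero, and let $\nu$ be the least Borel measure above all of them. Explicitly, $\nu(Z)$ is the supremum of $\sum_j\beta_{y_j}^-(Z_j)$ over finite Borel partitions $(Z_j)$ of $Z$ and right lines $y_j$. Then

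$$\nu\le\alpha_x\ \text{ on }O_x,\qquad \beta_y+\nu\ge0\ \text{ on }O_y. \tag{11}$$

The left line $p\mapsto E_p$ shows that $\nu$ is locally finite on $(0,1)$. Choose a convex function $h$ with $h''=\nu$, and put

$$\Psi_-(F)=\Psi_1(F)-h(F(t)),\qquad\Psi_+(F)=\Psi_2(F)+h(F(t)).$$

By (11), these are convex along left and right lines. They are also convex when $F(t)$ is fixed. Every segment in $\mathbb F$ can be prolonged at both ends, so each segment of restrictions falls under one of these two cases. Hence $\Psi_-$ and $\Psi_+$ are convex.

Finally, consider an exchange as in (10) at an interior point of either half. It commutes with the extension by $E_{F(t)}$, and it at most interchanges the two values at $t$. So both functions are local. □

Fix weights $w_1,\dots,w_k$ with minimum $w_*$, and let $0<\kappa\le1$. Let $Q(\kappa)$ be the set of tuples $\alpha=(s_1,\dots,s_k)$ of Borel functions on $I$ such that

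$$s_i\ge\kappa\ \text{ and }\ \sum w_is_i=1\ \text{ everywhere},\qquad\int_0^1s_i=1.$$

Then $s_i\le1/w_*$. The tuple determines a simple copula with rows $F_i(v)=\int_0^vs_i$, and we write $r(\alpha)$ for its value. Call $\alpha$ *smooth* if the $s_i$ are continuous and equal to $1$ near $0$ and near $1$.

PROPOSITION 4.5. There are a finite measure $m$ on $(0,1)$ that dominates Lebesgue measure, and a Borel function $\varphi\ge0$ satisfying Definition 3.2(i), with the following properties for all choices of weights. Put

$$e_\alpha(v)=\sum_iw_i\,\varphi_v(F_i(v),s_i(v)).$$

(i) $r(\alpha)=\int e_\alpha\,dm$ for every smooth $\alpha$.

(ii) Let $K\subset(0,1)$ and $P\subset(0,1)\times(0,\infty)$ be compact. One $m$-integrable function of $v\in K$ bounds all sums $\sum w_i\varphi_v(p_i,s_i)$ in which the points $(p_i,s_i)$ lie in $P$ and have weighted mean $(v,1)$.

PROOF: *Localization.* Apply Proposition 4.4 repeatedly at midpoints, starting from $\Phi_I=\Phi$. This gives a convex function $\Phi_J$ for each closed dyadic interval $J$, additive under bisection.

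Let $\Omega\cong\{0,1\}^{\mathbb N}$ be the space of nested sequences $\omega=(J_n)$ of dyadic intervals with $|J_n|=2^{-n}$. Write $v(\omega)$ for the common point of the $J_n$, and $[J]$ for the cylinder of sequences containing $J$.

For $J\subset(0,1)$, the affine functions in $\mathbb F_J$ form the open convex planar set

$$\Delta_J=\{\ell:\ \ell'>0,\ 0<\ell<1\text{ on }J\}.$$

It contains the affinely independent functions $\ell_1(v)=v$, $\ell_2(v)=v/2$ and $\ell_3(v)=(1+v)/2$. For $\ell=\sum b_j\ell_j\in\Delta_J$ with $\sum b_j=1$, put

$$L_J(\ell)=\Phi_J(\ell)-\sum_jb_j\Phi_J(\ell_j).$$

Then $L_J$ is convex and additive under bisection, and $L_J(\iota)=0$.

The signed measure $\delta_\ell-\sum b_j\delta_{\ell_j}$ is a multiple of the difference of two probability measures on $\Delta_J$ with the same mean. So for dyadic $J'\subseteq J$, the number $L_{J'}(\ell)$ is a fixed multiple of the difference of two Jensen gaps of $\Phi_{J'}$. Each gap is nonnegative and additive in $J'$. Hence $[J']\mapsto L_{J'}(\ell)$ extends to a finite signed measure on the compact space $[J]$.

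*Differentiation.* Consider these signed measures for all $J\subset(0,1)$ and all $\ell\in\Delta_J$ with rational coefficients. Let $\tilde m$ be the coin-tossing measure plus a convergent positive combination of their total variations. Put

$$L_n(\omega,\ell)=L_{J_n}(\ell)/\tilde m([J_n]).$$

For rational $\ell\in\Delta_J$, this is a uniformly integrable martingale on $[J]$. Convex functions that converge on a dense subset of an open convex set converge locally uniformly (Rockafellar, 1970, Theorem 10.8). So, for almost every $\omega$, $L_n(\omega,\cdot)$ converges locally uniformly to a finite convex function $L(\omega,\cdot)$ on $\{\ell:\ell'>0,\ 0<\ell(v(\omega))<1\}$.

Given $K$ and $P$, cover $K$ by finitely many short dyadic intervals $J$. If they are short enough, all $\ell$ with $(\ell(v),\ell')\in P$ for some $v\in J$ lie in a polygon in $\Delta_J$ with rational vertices $\hat\ell_j$. For such $\ell$, convexity gives

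$$L_n(\omega,\ell)\le\sum_j|L_n(\omega,\hat\ell_j)|\qquad(\omega\in[J],\ n\text{ large}). \tag{12}$$

The right side is uniformly integrable. The same bound holds with $L$ in place of $L_n$.

*Representation.* Let $\alpha$ be smooth. Form $\alpha^n$ by interpolating its rows linearly on the dyadic grid of order $n$. Proposition 4.2(iv) gives $r(\alpha^n)\to r(\alpha)$. Let $\ell_{i,J}$ be the secant of $F_i$ on $J$. Since $\Phi(\iota)=0$ and $\sum_iw_i\ell_{i,J}=\iota$, for large $n$ we have

$$r(\alpha^n)=\sum_{|J|=2^{-n}}\Big[\sum_iw_i\Phi_J(\ell_{i,J})-\Phi_J(\iota)\Big]=\int\sum_iw_iL_n(\omega,\ell_{i,J_n})\,\tilde m(d\omega).$$

The intervals in fixed neighbourhoods of $0$ and $1$ contribute zero and are omitted from the integral. The integrand is nonnegative, and it is uniformly integrable by (12). The secants converge to the tangents of $F_i$ at $v(\omega)$. We may therefore pass to the limit, replacing $L_n$ by $L$ and secants by tangents.

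Let $m$ be the image of $\tilde m$ under $\omega\mapsto v(\omega)$. Each $v$ has at most two preimages. Define $\varphi_v(p,s)$ as the $\tilde m$-conditional mean of $L(\omega,\ell)$ over these preimages, where $\ell(v)=p$ and $\ell'=s$. Put $\varphi_v=0$ on the exceptional null set. Then (i) holds, and (ii) follows from (12).

Finally, subtract from $\varphi_v$ its supporting plane at $(v,1)$ with gradient of least norm. This choice is measurable in $v$. It makes $\varphi_v$ nonnegative and changes none of the sums in (i) and (ii). Extend $\varphi_v$ to the boundary by limits along rays from $(v,1)$, which gives its lower semicontinuous extension. □

PROPOSITION 4.6. Every $\alpha\in Q(\kappa)$ is an $m$-almost everywhere limit of smooth elements of $Q(\kappa/2)$. Also,

$$\lim_{\delta\to0}\ \sup_{\alpha\in Q(\kappa)}\int_{(0,\delta)\cup(1-\delta,1)}e_\alpha\,dm=0. \tag{13}$$

Consequently, if $\alpha_n\to\alpha$ $m$-almost everywhere within $Q(\kappa)$, then $\int e_{\alpha_n}dm\to\int e_\alpha\,dm<\infty$.

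PROOF: The values of $\alpha$ lie in a compact convex set that contains $(1,\dots,1)$. By Lusin's theorem, $\alpha$ is an $m$-almost everywhere limit of continuous maps into this set that equal $(1,\dots,1)$ near the endpoints. The integrals of their coordinates $s_{i,n}$ tend to $1$. Subtract $(\int s_{i,n}-1)\chi$ from $s_{i,n}$, where $\chi$ is a fixed continuous probability density with compact support in $(0,1)$. For large $n$ this gives the required approximations.

Fatou's lemma, Proposition 4.5(i) and Proposition 4.2(iii) now show that $\int e_\alpha\,dm<\infty$ for every $\alpha$ in every $Q(\kappa)$.

Suppose that (13) fails at the endpoint $0$. Then there are $\varepsilon>0$, tuples $\alpha_j\in Q(\kappa)$ and intervals $[a_j,b_j]\subset(0,1)$ such that

$$b_{j+1}\le\tfrac12\kappa w_*a_j,\qquad\int_{[a_j,b_j]}e_{\alpha_j}\,dm>\varepsilon .$$

Form new rows that follow $\alpha_j$ on $[a_j,b_j]$, follow $\alpha_1$ on $[b_1,1]$, and are linear on the gaps. Their weighted mean is $\iota$. Their slopes on a gap are at least $(\kappa a_j-b_{j+1}/w_*)/a_j\ge\kappa/2$. We obtain an element of $Q(\kappa/2)$ with infinite integral, a contradiction. The endpoint $1$ is treated in the same way.

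The last claim follows from (13), Proposition 4.5(ii) and dominated convergence. □

PROOF OF NECESSITY IN THEOREM 4.1: Let $N$ be a Lebesgue null Borel set carrying the singular part of $m$. Replace $\varphi_v(p,s)$ by $\varphi_v(p,1)$ for $v\in N$. This gives an integrand; let $\tau$ be its functional. We keep $e_\alpha$ as defined before this change. Thus $\tau(\alpha)=\int e_\alpha\,dm$ whenever the densities in $\alpha$ equal $1$ on $N$.

Represent a given simple copula by such an $\alpha\in Q(\kappa)$. Take smooth $\alpha_n\to\alpha$ as in Proposition 4.6. Then

$$r(\alpha_n)=\int e_{\alpha_n}\,dm\to\tau(\alpha). \tag{14}$$

By lower semicontinuity, $r\le\tau$ on all simple copulas.

For the reverse inequality, put $\varepsilon=\kappa w_*/4$ and $\beta_n=(1+\varepsilon)\alpha_n-\varepsilon\alpha\in Q(\kappa/4)$. Reset the densities of $\beta_n$ to $1$ on $N$, which does not change its copula. Proposition 4.6 gives $\tau(\beta_n)\to\tau(\alpha)$. By convexity of $r$,

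$$(1+\varepsilon)r(\alpha_n)\le\varepsilon r(\alpha)+r(\beta_n)\le\varepsilon r(\alpha)+\tau(\beta_n).$$

Letting $n\to\infty$ and using (14), we get $\tau(\alpha)\le r(\alpha)$.

So $r=\tau$ on simple copulas. On $\mathbb C_b$ both functions are limits of their values at $A_n*C$. Hence they agree on $\mathbb C_b$, and the integrand is admissible.

For any copula $C$, Propositions 3.1 and 3.3 show that $\tau(A_n*C)$ tends to $\tau(C)$ from below, and that

$$R(C)=\lim_n g(\tau(A_n*C)).$$

In particular, the interval $r(\mathbb C_b)$ has supremum $\tau(M)$. If this value is not attained, extend $g$ to it by its left limit $R(M)$. Left continuity now gives (9). □

## 5. Symmetry, complete dependence and continuity

For a lower semicontinuous convex $f\ge0$ on $[0,\infty)$, finite on $(0,\infty)$ and with $f(1)=0$, the Csiszár information is

$$I_f(C)=\iint f(c)\,du\,dv+f^\infty\Big(1-\iint c\,du\,dv\Big),\qquad f^\infty=\lim_{s\to\infty}\frac{f(s)}s. \tag{15}$$

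It is the case of (5) in which $m$ is Lebesgue measure and $\varphi_v(p,s)=f(s)$.

Li (2015) showed that symmetric measures satisfying the DPI are maximal on products of a left invertible and a right invertible copula. For separable measures the loss is much larger. It also follows from Rényi's two-sided invariance alone.

THEOREM 5.1. For $R$ satisfying (I), (L) and (S), the following are equivalent:

(a) $R(C^T)=R(C)$ for all $C$, where $C^T(u,v)=C(v,u)$;

(b) $R(C*S)=R(C)$ for all $C$ and all shuffles $S$;

(c) $R$ is a strictly increasing function of a Csiszár information.

In this case $R(C)=R(M)$ for every singular copula $C$.

PROOF: Clearly (c) implies (a). Also (a) implies (b), because $(C*S)^T=S^T*C^T$.

Assume (b), and let $\tau$ be the functional constructed in Section 4. It also satisfies (b). Let $\alpha$ be a simple copula whose densities $s_i$ are constant on each cell of a uniform grid. Replacing every $s_i(v)$ by $s_i(nv\bmod1)$ amounts to a shuffle of $v$, so it leaves $\tau$ unchanged. The new rows tend uniformly to $\iota$ as $n\to\infty$.

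On $[\delta,1-\delta]$, Proposition 4.5(ii) and dominated convergence allow us to replace the values of the new rows by $v$, with an error tending to zero. The integrand then vanishes on $N$. Off $N$ the measure $m$ is absolutely continuous, and the periodic step functions equidistribute. By (13) we may let $\delta\to0$, which gives

$$\tau(\alpha)=\sum_iw_i\int_0^1f(s_i(y))\,dy,\qquad f(s)=\int\varphi_v(v,s)\,m(dv).$$

The function $f$ is convex and lower semicontinuous. It is finite on $(0,\infty)$, because every positive number is a density value of some such $\alpha$.

Hence $\tau=I_f$ at every copula $A_n*C*A_n$. Both functionals are lower semicontinuous and invariant under shuffles on both sides. As in Proposition 3.1, neither increases under multiplication on either side. Since $A_n*C*A_n\to C$, each is the limit of its values along this sequence. Therefore $\tau=I_f$.

Finally, $I_f(C)=f(0)+f^\infty=I_f(M)$ for singular $C$. □

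Next we identify the part of a measure that recognizes complete dependence. For $0<v,q<1$, put

$$G(p,q)=\min(p,q)-pq,\qquad T_{v,q}(C)=1-\frac{\int_0^1G(\partial_1C(u,v),q)\,du}{G(v,q)}. \tag{16}$$

Here $G(p,q)$ is the least expected loss in guessing an event of probability $p$, when a false alarm costs $q$ and a miss costs $1-q$. So $T_{v,q}$ is the proportion of the loss in guessing $\{V\le v\}$ that is saved by observing $X$. Such elementary losses underlie the mixture representation of scoring rules (Schervish, 1989).

Concavity of $G(\cdot,q)$ gives $0\le T_{v,q}\le1$ and the DPI. Also, $T_{v,q}(C)=1$ exactly when $\partial_1C(u,v)\in\{0,1\}$ for almost every $u$.

THEOREM 5.2. Let $R=g\circ\tau$ be as in Theorem 4.1. If $\tau(M)=\infty$, then (E) fails. If $\tau(M)<\infty$, there is a finite measure $\mu$ on $(0,1)^2$, determined by $m$ and the values $\varphi_v(p,0)$, such that

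$$\tau(M)-\tau(C)\ge\int\big(1-T_{v,q}(C)\big)\,\mu(dv,dq), \tag{17}$$

with equality for every singular $C$. In this case (E) holds if and only if $\mu((a,b)\times(0,1))>0$ for all $0\le a<b\le1$.

PROOF: If $\tau(M)=\infty$, then $M\oplus_{1/2}\Pi$ has the maximal value by (6), so (E) fails.

Let $\tau(M)<\infty$. Then $\varphi_v(0,0)$, $\varphi_v(1,0)$ and $\varphi_v^\infty$ are finite for $m$-almost every $v$. Put

$$\psi_v(p,s)=(1-p)\varphi_v(0,0)+p\,\varphi_v(1,0)+s\,\varphi_v^\infty-\varphi_v(p,s).$$

By (7) and convexity, $\psi_v(p,s)\ge\psi_v(p,0)\ge0$. By (5),

$$\tau(M)-\tau(C)=\int\!\!\int_0^1\psi_v(\partial_1C,c)\,du\,m(dv). \tag{18}$$

The function $\psi_v(\cdot,0)$ is continuous and concave, and it vanishes at $0$ and $1$. Since $G$ is the Green function of the interval, $\psi_v(p,0)=\int G(p,q)\,\nu_v(dq)$, where $\nu_v$ is the second derivative of $\varphi_v(\cdot,0)$. Put

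$$\mu(dv,dq)=G(v,q)\,\nu_v(dq)\,m(dv).$$

Then (18) gives (17), with equality if $c=0$. Taking $C=\Pi$ shows that $\mu$ is finite.

If $V$ is a function of $U$, then $C$ is singular and every $T_{v,q}(C)$ equals $1$. So $\tau(C)=\tau(M)$.

Suppose every strip has positive mass and $\tau(C)=\tau(M)$. By (17), $\partial_1C(\cdot,v)\in\{0,1\}$ almost everywhere for a countable dense set of $v$. Almost every row is then a point mass, so $V$ is a function of $U$.

Suppose instead that the strip over $(a,b)$ has no mass. Let $C$ equal $M$ outside $[a,b]^2$ and a rescaled copy of $(M+W)/2$ inside. This copula is singular, and $T_{v,q}(C)=1$ for $v\notin(a,b)$. So $\tau(C)=\tau(M)$, although $V$ is not a function of $U$. □

The last theorem uses the metric $D_1(B,C)=\iint|\partial_1B-\partial_1C|\,du\,dv$ of Trutschnig (2011). It characterizes the first kind in (1), with the integrand and its weight allowed to vary with $v$.

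THEOREM 5.3. A non-constant $R:\mathbb C\to\mathbb R$ is $D_1$-continuous and satisfies the DPI and (S) if and only if

$$R(C)=g\Big(\int T_{v,q}(C)\,\mu(dv,dq)\Big), \tag{19}$$

where $\mu$ is a probability measure on $(0,1)^2$ and $g$ is continuous and strictly increasing on $I$. Both $\mu$ and $g$ are determined by $R$. Moreover, if $\Sigma$ is the support of $\mu$ in $(0,1)^2$, then:

(i) (E) holds if and only if the projection of $\Sigma$ on the $v$-axis is dense;

(ii) (D) holds if and only if $\Sigma$ contains the diagonal;

(iii) the DPI is strict if and only if $\Sigma=(0,1)^2$.

Strictness means that, for a Markov chain $U',U,V$, equality in (2) forces $U$ and $V$ to be conditionally independent given $U'$. In particular, (D) implies (E) in this class.

PROOF: *Sufficiency.* We have $E|F_U(v')-F_U(v)|=|v'-v|$. Averaging over $v'\in[v,v+\delta]$, for small $\delta$, gives

$$\int_0^1|\partial_1B(u,v)-\partial_1C(u,v)|\,du\le D_1(B,C)/\delta+\delta .$$

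So $T_{v,q}(C)$ is $D_1$-continuous in $C$, and it is also continuous in $(v,q)$. By bounded convergence, (19) is $D_1$-continuous. It satisfies the DPI because each $T_{v,q}$ does. It satisfies (S) because the integral splits along any line.

*Necessity.* Shuffles are invertible, so the DPI implies (I). By martingale convergence, $\Pi_n*C\to C$ in $D_1$, and hence $R(C)=\sup_nR(\Pi_n*C)$. The map $C\mapsto\Pi_n*C$ is continuous from the uniform metric to $D_1$. So (L) holds, and Theorem 4.1 gives $R=g\circ\tau$.

The path $t\mapsto M\oplus_t\Pi$ is $D_1$-continuous, and $R(M\oplus_t\Pi)=g(t\,\tau(M))$. Since $R$ is not constant, it follows that $0<\tau(M)<\infty$ and that $g$ is continuous. Thus $\tau$ is $D_1$-continuous.

Singular copulas are $D_1$-dense. Indeed, spread the mass that $C$ gives to each dyadic square of order $n$ uniformly on the diagonal of that square. The rows of this singular copula agree with those of $\Pi_n*C$ at the grid points. So the $D_1$ distance between the two copulas is at most $2^{-n}$.

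Equality in (17) therefore holds for all $C$. At $C=\Pi$ it shows that $\mu$ has mass $\tau(M)$. Normalizing gives (19).

*Uniqueness.* In (19) we have $g(t)=R(M\oplus_t\Pi)$. So $R$ determines $g$, and hence the integral. In a simple copula, split a row $F$ of weight $w$ into two rows $F_\pm\in\mathbb F$ of equal weight with mean $F$. The integral increases by

$$w\int\Big[G(F(v),q)-\tfrac12G(F_+(v),q)-\tfrac12G(F_-(v),q)\Big]\frac{\mu(dv,dq)}{G(v,q)}. \tag{20}$$

The bracket vanishes unless $q$ lies strictly between $F_-(v)$ and $F_+(v)$.

Fix $0<a<b<1$ and $0<p-d<p+d<1$. Choose $F_\pm$ within $\varepsilon$ of $p\pm d$ on $[a,b]$, and equal to each other outside $[a-\varepsilon,b+\varepsilon]$. On that larger interval, keep their values in a fixed compact subset of $(0,1)$. As $\varepsilon\to0$, the integral in (20) tends to

$$\frac12\int_{[a,b]\times(0,1)}(d-|q-p|)_+\,\frac{\mu(dv,dq)}{G(v,q)}.$$

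These tent functions span the continuous piecewise linear functions with compact support in $(0,1)$ and rational nodes. So the limits determine $\mu$.

*The three criteria.* Relation (17) holds with equality for the integral in (19). Statement (i) therefore follows as in Theorem 5.2.

If $R(C)=R(\Pi)$, then $T_{v,q}(C)=0$ on $\Sigma$, by continuity. Since

$$T_{v,v}(C)=\frac{E|F_U(v)-v|}{2v(1-v)}, \tag{21}$$

this forces $C=\Pi$ when $\Sigma$ contains the diagonal.

Similarly, if $R(A*C)=R(C)$ and $\Sigma$ is the whole square, then $T_{v,q}(A*C)=T_{v,q}(C)$ everywhere. Now $2\int_0^1G(p,q)\,dq=p(1-p)$. So $F_U(v)$ and $E[F_U(v)\mid U']$ have the same second moment for every $v$. They are therefore equal almost surely, which is the required conditional independence.

Conversely, suppose $\mu$ vanishes on a rectangle $(a,b)\times(a',b')$ with closure in $(0,1)^2$. Take a simple copula with a row $F$ such that $F(a)=a'$ and $F(b)=b'$. Split $F$ into distinct rows $F_\pm$ that agree outside $(a,b)$. Then (20) vanishes, so the DPI is not strict. If a diagonal point lies outside $\Sigma$, we may take $a'=a$ and $b'=b$ and start from $\Pi$. Then (D) fails. □

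Taking point masses for $\mu$ shows when all the measures (19) give $R(B)\le R(C)$. This happens exactly when $\partial_1B(U,v)$ is below $\partial_1C(U,v)$ in convex order for every $v$. That is the conditional convex order studied by Ansari and Fuchs (2025).

## 6. Examples

The table gives $\mu$ for four known measures, each with $g(t)=t$. The entries follow from (21) and the identities $p(1-p)=2\int_0^1G(p,q)\,dq$ and $-p\log p=\int_0^1G(p,q)\,dq/q$.

| Measure | Integrand, with $p=\partial_1C$ | $\mu$ |
|---|---|---|
| Trutschnig | $3\lvert p-v\rvert$ | $6v(1-v)\,dv$ on the diagonal |
| Dette–Siburg–Stoimenov, Chatterjee | $6(p-v)^2$ | $12\,G(v,q)\,dv\,dq$ |
| Li's entropy-like measure | $(p/v)\log(p/v)$ | $G(v,q)\,dv\,dq/(vq)$ |
| Azadkia–Roudaki | $(p-v)^2/(v(1-v))$ | $2G(v,q)\,dv\,dq/(v(1-v))$ |

All four satisfy (D) and (E). By Theorem 5.3(iii), the DPI is strict for the last three and not for the first.

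The class also contains measures of neither kind in (1). Let $m$ be Lebesgue measure, and put

$$\varphi_v(p,s)=\Big|\,s-\frac{1-p}{1-v}\,\Big|. \tag{22}$$

This compares the conditional hazard rate $s/(1-p)$ with the marginal hazard rate $1/(1-v)$, weighted by the probability of being at risk.

Consider two rows of equal weight, uniform on a set $Z$ of length $\frac12$ and on its complement. Direct integration gives $\tau=\log2$ for $Z=[0,\frac12]$, and $\tau=\log(4/\sqrt3)$ for $Z=[\frac14,\frac34]$. By Theorem 5.1, $\tau$ is not symmetric. Nevertheless $\tau=2$ on every singular copula, so giving up symmetry is not by itself enough for (E).

Nor is this $\tau$ the sum of a Csiszár information and a multiple of the integral in (19). The second summand would be constant on the $D_1$-dense set of singular copulas. It would then vanish, and $\tau$ would be symmetric.

Finally, maximal correlation lies outside the class. It equals $\frac12$ for each of the densities $1+\cos2\pi u\cos2\pi v$ and $1+\cos2\pi u\sin2\pi v$, but it equals $1/\sqrt8$ for their gluing with equal weights. By (6), this cannot happen for a measure of the form (9).

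## 7. Conclusion

For continuous real random variables, we classified the copula-based dependence measures that are invariant under bijections of the predictor, lower semicontinuous and separable. The integral form, the convexity of the integrand and the DPI all follow from these conditions. The integrand needs only the threshold, the first derivative of the copula and the density.

Within this class, Li's explanation of the role of the first derivative becomes a theorem. A symmetric measure can use only the density, and it is maximal on every singular copula. Complete dependence can be singled out only by the part of the integrand that remains when the density vanishes. The classification does not cover nonseparable measures or vector-valued responses.

## References

Ansari, J. and Fuchs, S. (2025). An ordering for the strength of functional dependence. arXiv preprint.

Ansari, J., Langthaler, P. B., Fuchs, S. and Trutschnig, W. (2023). Quantifying and estimating dependence via sensitivity of conditional distributions. arXiv:2308.06168.

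Azadkia, M. and Roudaki, P. (2025). A new measure of dependence: Integrated $R^2$. arXiv preprint.

Bücher, A. and Dette, H. (2024). On the lack of weak continuity of Chatterjee's correlation coefficient. arXiv:2410.11418.

Buttazzo, G. and Dal Maso, G. (1985). Integral representation and relaxation of local functionals. *Nonlinear Anal.* 9.

Butucea, C., Delmas, J.-F., Dutfoy, A. and Schoonaert, A. (2026). Csiszár indices and interpolating copulas. arXiv:2603.29884.

Chatterjee, S. (2021). A new coefficient of correlation. *J. Amer. Statist. Assoc.* 116.

Darsow, W. F., Nguyen, B. and Olsen, E. T. (1992). Copulas and Markov processes. *Illinois J. Math.* 36.

Dette, H., Siburg, K. F. and Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. *Scand. J. Stat.* 40.

Frankel, D. M. and Volij, O. (2011). Measuring school segregation. *J. Econom. Theory* 146.

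Griewank, A. and Toint, Ph. L. (1984). On the existence of convex decompositions of partially separable functions. *Math. Programming* 28.

Herstein, I. N. and Milnor, J. (1953). An axiomatic approach to measurable utility. *Econometrica* 21.

Jiao, J., Courtade, T., No, A., Venkat, K. and Weissman, T. (2014). Information measures: the curious case of the binary alphabet. *IEEE Trans. Inform. Theory* 60.

Li, H. (2015). On nonsymmetric nonparametric measures of dependence. arXiv preprint.

Mensch, J. (2018). Cardinal representations of information. Working paper.

Mikusiński, P., Sherwood, H. and Taylor, M. D. (1992). Shuffles of Min. *Stochastica* 13.

Rényi, A. (1959). On measures of dependence. *Acta Math. Acad. Sci. Hungar.* 10.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Savage, L. J. (1954). *The Foundations of Statistics*. Wiley.

Schervish, M. J. (1989). A general method for comparing probability assessors. *Ann. Statist.* 17.

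Schweizer, B. and Wolff, E. F. (1981). On nonparametric measures of dependence for random variables. *Ann. Statist.* 9.

Siburg, K. F. and Stoimenov, P. A. (2008). Gluing copulas. *Comm. Statist. Theory Methods* 37.

Strothmann, C., Dette, H. and Siburg, K. F. (2024). Rearranged dependence measures. *Bernoulli* 30.

Trutschnig, W. (2011). On a strong metric on the space of copulas and its induced dependence measure. *J. Math. Anal. Appl.* 384.
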